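\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\begin{document}

\title{Gated Federated Least Squares with Near-Linear Payload and Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantized federated learning (FL) has to balance the size of each upload against the number of rounds. For least squares in dimension $d$ with heterogeneous data, known high-accuracy protocols pay either a power of the condition number or about $d^2$ bits. We show that, for a fixed number $N$ of users, neither cost is necessary if the server may output a gated mixture of $N$ linear models instead of one weight vector. For bounded features and labels, split arbitrarily among the users, we give a randomized protocol whose training loss is at most $\epsilon$ above that of every linear model of norm at most $\rho$. It takes $O(\Lambda^5)$ rounds and $O(N\min\{d,\rho^2/\epsilon\}\Lambda^8)$ bits per user, where $\Lambda$ is logarithmic in $N$, $d$, $\rho$, $1/\epsilon$, the number of examples and the inverse failure probability. Every protocol needs $\Omega(\min\{d,\rho^2/\epsilon\})$ bits from each user in the worst case. Hence, with fixed link rates and a fixed latency per round, the convergence time is optimal within a factor $O(N\Lambda^8)$. The change of output is necessary: two users who must produce a linear model in $r\ll\sqrt{d/\ln d}$ rounds need $\Omega(d^2/(r^5\ln d))$ bits when $\rho=d^2$. The main tool is a short public function of the features that reproduces, up to logarithmic factors, the second-moment matrix of every user. We also treat other smooth convex losses and bound the test error.
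\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} wireless federated learning (FL), devices train a common predictor by alternating local computation with uploads to a server. The training time is the number of rounds times the duration of a round, and the two factors pull in opposite directions. Short messages make a round cheap, but many rounds are needed when the problem is ill conditioned and the users' data differ. Long messages can carry curvature information and save rounds, but they occupy the channel for much longer. This paper asks whether that conflict belongs to the learning task itself.

\subsection{Related Works and Motivation}
Bouzinis, Diamantoulakis and Karagiannidis \cite{source} posed the conflict in units of time. They optimize the quantization bits and the computing and radio resources of a fixed algorithm, and they observe that coarser quantization can lengthen training, because the extra rounds outweigh the shorter slots. Their payload is proportional to the model dimension $d$, and their experiments have few users and a large model ($N=10$, $d\approx 2.4\cdot10^4$). Their work leaves open how small the time can be when the algorithm may change too.

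Even for least squares, the known answers are costly. The first option is to exchange gradients, possibly compressed and accelerated \cite{he}. The number of rounds then grows as the square root of the condition number. This is unavoidable for a broad class of distributed methods \cite{arjevani} and for randomized algorithms that query gradients \cite{shamir26}. The second option is to exchange matrices or sketches of them. The protocols of Vempala, Wang and Woodruff \cite{vww} and Ghadiri \emph{et al.} \cite{ghadiri} do so, and the latter reach high accuracy with $\tilde O(Nd+d^2)$ bits, where $\tilde O$ hides logarithmic and word-length factors. Both costs can be avoided when the users' data are statistically alike, since one user's Hessian then preconditions the global problem \cite{dane,disco}. Dimension-free bit counts are likewise known for identically distributed data \cite{acharya}.

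All these works output a weight vector, whereas a learning task asks only for a good predictor. Outputs from outside the reference class appear in distributed boosting \cite{balcan,daume}, and they are known to save communication for some concept classes \cite{kane}. For linear classes, however, the boosting protocols exchange about $d$ examples, which is again about $d^2$ numbers. One can also combine the users' local predictors with weights given by their feature densities \cite{mansour}, but a density has no short description in general.

Our starting point is that densities are not needed. It suffices to divide the pooled data into $N$ weighted parts, by a rule that sees only the features, so that part $n$ has roughly the second-moment matrix of user $n$. User $n$ can then precondition the problem on part $n$. We prove that such a rule always exists, has a short description, and can be found in few rounds.

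\subsection{Contributions}
\begin{itemize}
\item For every split of bounded features, we construct the rule above, which we call a \emph{gate}, in polylogarithmically many rounds with $\tilde O(Nd)$ bits per user (Theorem~\ref{th:gate}).
\item For least squares, and for other smooth strongly convex losses of a linear prediction, we obtain a mixture of linear experts that matches every linear model of norm at most $\rho$ within $\epsilon$. The number of rounds is polylogarithmic in $\rho/\epsilon$ and does not depend on the spectrum or the heterogeneity of the data (Theorem~\ref{th:main}). The predictor is short enough to generalize (Proposition~\ref{pr:gen}).
\item For least squares with fixed link rates and a fixed latency per round, we determine the minimum convergence time over all protocols, within $N$ times a polylogarithmic factor (Theorem~\ref{th:time}).
\item We show that no protocol with a linear output has such guarantees, whatever its quantizer or local computation (Theorem~\ref{th:linear}).
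\end{itemize}
The total of $\tilde O(N^2d)$ bits improves on $\tilde O(Nd+d^2)$ when $N\ll\sqrt d$.

Several ingredients are borrowed. Mixtures of experts are due to \cite{jacobs}. Imitating a hidden variable, here the owner of an example, by a simple function of the features is in the spirit of \cite{ttv,jp}. The inner loop of our gate is a width-independent packing iteration \cite{luby,ptz} with sketched matrix exponentials \cite{ak}. Obtaining a two-sided spectral approximation from a packing routine follows \cite{leesun,jlmsst}, and storing the weights of many points through a few vectors appears in \cite{dkpp}. The proof of Theorem~\ref{th:linear} follows the pattern of pointer chasing \cite{nw}. To our knowledge, the gate and its consequences for communication are new.

\section{System Model}
\subsection{FL model}
A server is connected to $N$ users. There are $D$ examples $(x_i,y_i)$, with $x_i\in\R^d$ and $\norm{x_i}\le1$. User $n$ holds those with $i\in\mathcal D_n$, and $o(i)$ denotes the owner of example $i$. The sizes $|\mathcal D_n|$ are public. Nothing is assumed about how the examples are split. The training loss of a predictor $h:\R^d\to\R$ is
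\begin{equation}
F(h)=\frac1D\sum_{i=1}^D\phi(h(x_i),y_i).
\end{equation}
\emph{Least squares} means $\phi(z,y)=(z-y)^2/2$ with $|y|\le1$. We write $F(w)$ for the loss of the linear model $x\mapsto\ip{w}{x}$. Given $\rho\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/4]$, the server must output, with probability at least $1-\delta$, a predictor with
\begin{equation}\label{goal}
F(h)\le F^*+\epsilon,\qquad F^*\triangleq\min_{\norm w\le\rho}F(w).
\end{equation}
The predictor receives only $x$. It is not told which user $x$ came from. Our predictors have the form
\begin{equation}\label{moe}
h(x)=\sum_{n=1}^N\alpha_n(x)\ip{w_n}{x},\qquad \alpha_n(x)\ge0,\quad\sum_{n=1}^N\alpha_n(x)=1,
\end{equation}
possibly after a public random projection of $x$. We call $\alpha$ the gate and $w_1,\dots,w_N$ the experts.

\subsection{Quantization model}
Our protocol uses a uniform scalar quantizer with a public range and step, which saturates outside its range. The rounding may be stochastic, as in \cite{source}, or deterministic. We use only that a vector of norm $e^{O(a)}$ can be sent with Euclidean error $e^{-Ca}$ using $O(a)$ bits per coordinate, for any constant $C$ and any $a\ge\max\{1,\ln d\}$. The lower bounds allow arbitrary encoders.

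\subsection{Computation and Communication model}
In each round, every user computes a message from its own data, shared or private randomness, and the messages of earlier rounds. Messages are prefix-free bit strings, so their lengths may adapt to the data. They are uploaded in separate time slots. As in \cite{source}, the downlink is error-free and takes no time. Local arithmetic is exact.

A protocol has \emph{budget} $(r,b_1,\dots,b_N)$ if it never uses more than $r$ rounds and user $n$ never uploads more than $b_n$ bits in total. User $n$ transmits at the fixed rate $R_n=W\log_2(1+g_nP_n/(WN_0))$, where $W$ is the bandwidth, $g_n$ the channel gain, $P_n$ the power and $N_0$ the noise density. Each round also has a fixed latency $l^{\mathrm c}$. The convergence time of the protocol is the time that its budget requires,
\begin{equation}\label{time}
l=r\,l^{\mathrm c}+\sum_{n=1}^N\frac{b_n}{R_n}.
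\end{equation}
Unlike \cite{source}, we do not let $l^{\mathrm c}$ depend on the amount of local work. The work of our protocol is stated in Section~\ref{sec:sol}.

For symmetric matrices, $\ip AB=\Tr(AB)$ and $\preceq$ is the semidefinite order. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

\section{Convergence Analysis}
We first construct the gate. Fix $\lambda\in(0,1]$, put $\Lambda_0=\ln(8NdD/(\lambda\delta))$, and let
\begin{equation}
S_n=\lambda I+\frac1D\sum_{i\in\mathcal D_n}x_ix_i^\top .
\end{equation}
Only user $n$ knows $S_n$, and this matrix is never transmitted. A \emph{weight function} is a map $\beta:\R^d\to[0,\infty)^N$. It is \emph{public} if every party can evaluate it from what has been broadcast. We write
\begin{equation}
|\beta(x)|=\sum_{n=1}^N\beta_n(x),\qquad C_n(\beta)=\frac1D\sum_{i=1}^D\beta_n(x_i)x_ix_i^\top .
\end{equation}
The last sum runs over the examples of all users. We seek a public $\beta$ for which $\lambda I+C_n(\beta)$ is comparable to $S_n$ for every $n$, and $|\beta(x_i)|$ is comparable to $1$ for every $i$.

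These requirements can be written as one matrix inequality. Consider block-diagonal matrices of order $\nu=Nd+D$, with $N$ blocks of order $d$ and $D$ scalar blocks. Let $A_{i,n}$ have $S_n^{-1/2}x_ix_i^\top S_n^{-1/2}/D$ in matrix block $n$, the entry $1$ in scalar block $i$, and zeros elsewhere. Let $A_0$ have $\lambda S_n^{-1}$ in each matrix block $n$, and zero scalar blocks. These matrices are positive semidefinite, and
\begin{equation}\label{witness}
A_0+\sum_{i=1}^DA_{i,o(i)}=I.
\end{equation}
Define
\begin{equation}
M(\beta)=\sum_{i,n}\beta_n(x_i)A_{i,n}.
\end{equation}
Its matrix blocks are $S_n^{-1/2}C_n(\beta)S_n^{-1/2}$, and its scalar blocks are $|\beta(x_i)|$. Thus we want $A_0+M(\beta)$ to be comparable to $I$. By \eqref{witness}, the true ownership achieves this exactly. It is too long to transmit and need not be a function of $x$, so it serves only as a witness in the analysis.

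For a symmetric matrix $H$ with the same block structure, functions $p_1,\dots,p_N:\R^d\to[0,\infty)$ are called \emph{scores for $H$} if
\begin{equation}\label{scores}
\tfrac12\ip{Y}{A_{i,n}}\le p_n(x_i)\le2\ip{Y}{A_{i,n}}\quad\text{for all }i,n,\qquad\text{where }Y=\frac{e^H}{\Tr e^H}.
\end{equation}
The following lemma shows that quantized vectors suffice to compute them.

\begin{lemma}\label{le:scores}
Let $H=cA_0+M(\beta)$, with $c\ge0$ and $\beta$ public, and suppose that $H\preceq aI$ for a public $a\ge\Lambda_0$. Public scores for $H$, or for $-H$, can be computed in $O(a)$ rounds, with $O(Nd\Lambda_0a)$ bits per user in each round. Given $\beta$, they are described by $O(Nd\Lambda_0a)$ bits. The failure probability is at most $e^{-C_0\Lambda_0}$, for any constant $C_0$ fixed in advance.
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\medskip
\noindent\textbf{Algorithm 1 (construction of the gate).} Let
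\[
\Gamma=\ln\nu+385,\qquad T=\lceil2\Gamma\log_2(8N/\lambda)\rceil,\qquad J=\lceil32\Gamma\ln\nu\rceil .
\]
For $j=1,\dots,J$, run the following phase.
\begin{enumerate}
\item Compute scores $q_n$ for $-L_{j-1}$, where $L_{j-1}=\frac1{2\Gamma}\sum_{j'<j}\big(A_0+M(\beta^{j'})\big)$.
\item Set $\beta_n(x)=\lambda/N$ for all $x$ and $n$.
\item Repeat the following at most $T$ times.
\begin{enumerate}
\item From one number per user, the server computes $\sum_{i,n}\beta_n(x_i)q_n(x_i)$ with additive error at most $1/4$. If the result is at least $1$, leave the loop.
\item Compute scores $p_n$ for $M(\beta)$.
\item For all $x$ and $n$ with $p_n(x)\le16q_n(x)$, multiply $\beta_n(x)$ by $1+1/\Gamma$.
\end{enumerate}
\item Set $\beta^j=\beta$.
\end{enumerate}
Output $\alpha(x)=\bar\beta(x)/|\bar\beta(x)|$, where $\bar\beta=\frac1J\sum_j\beta^j$.
\medskip

Step 3c requires no communication. Anyone who holds the scores can replay the updates at any point $x$, including a test point. So all the weight functions are public, and $\alpha$ is defined on all of $\R^d$.

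\begin{theorem}\label{th:gate}
For every split of features of norm at most $1$, Algorithm 1 takes $O(\Lambda_0^5)$ rounds and $O(Nd\Lambda_0^7)$ bits per user, and its gate is described by $O(Nd\Lambda_0^6)$ bits. With probability at least $1-\delta$,
\begin{equation}\label{twosided}
\frac{1}{16\Gamma}\,S_n\preceq\lambda I+C_n(\alpha)\preceq17\Gamma\,S_n\qquad\text{for all }n .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

We now turn to the experts, under the following condition on the scalar loss.

\begin{assumption}\label{as:loss}
For every label $y$, the function $\phi(\cdot,y)$ is nonnegative and $\mu$-strongly convex with $\mu\in(0,1]$, its derivative is $1$-Lipschitz, and $\phi(0,y)\le1$.
\end{assumption}

Least squares satisfies this with $\mu=1$. The assumption does not restrict the Hessian of $F(w)$, which may even be singular. Expert $n$ is trained on
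\begin{equation}\label{Gn}
G_n(w)=\frac1D\sum_{i=1}^D\alpha_n(x_i)\,\phi(\ip{w}{x_i},y_i)+\frac\lambda2\norm w^2
\end{equation}
by the accelerated gradient method. All users contribute gradients, and user $n$ preconditions them with $S_n$. Let
\begin{equation}
d_\epsilon=\min\Big\{d,\frac{\rho^2}{\epsilon}\Big\},\qquad\Lambda=\ln\frac{8NdD\rho}{\mu\epsilon\delta}.
\end{equation}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:loss} hold. There is a protocol that, for every dataset and every split, achieves \eqref{goal} with probability at least $1-\delta$, with budget
\begin{equation}
r=O\Big(\Lambda^5+\frac{\Lambda^2}{\sqrt\mu}\Big),\qquad b_n=O\Big(Nd_\epsilon\Big(\Lambda^8+\frac{\Lambda^4}{\sqrt\mu}\Big)\Big).
\end{equation}
Given the shared randomness, its predictor is described by $K=O(Nd_\epsilon\Lambda^7)$ bits.
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

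The radius $\rho$ enters the number of rounds only through its logarithm. For least squares, one may take $\rho=\lambda_+^{-1/2}$, where $\lambda_+\le 1$ is a lower bound on the nonzero eigenvalues of $\frac1D\sum_ix_ix_i^\top$. Then $F^*$ is the unconstrained optimum. Note also that the experts need not approach the minimizer of $F(w)$, and $F(h)$ can be smaller than $F^*$.

Losses that are not strongly convex, such as the logistic loss, cost a power of $1/\epsilon$. The relevant scale is then the size of the predictions of the linear model, which can be far smaller than its norm.

\begin{proposition}
Let $\phi$ satisfy Assumption~\ref{as:loss} with convexity in place of strong convexity. Let $\sigma\ge1$, and set $\mu=\epsilon/(2\sigma^2)$. Within the budget of Theorem~\ref{th:main}, and with probability at least $1-\delta$, one obtains $F(h)\le F(w)+\epsilon$ for all $w$ with $\norm w\le\rho$ and $\frac1D\sum_i\ip{w}{x_i}^2\le\sigma^2$.
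\end{proposition}
\begin{IEEEproof}
The loss $\tilde\phi(z,y)=\phi(z,y)/2+\mu z^2/2$ satisfies Assumption~\ref{as:loss}. Apply Theorem~\ref{th:main} to it with accuracy $\epsilon/4$. Then $F(h)\le2\tilde F(h)\le2\tilde F(w)+\epsilon/2\le F(w)+\mu\sigma^2+\epsilon/2$.
\end{IEEEproof}

A nonlinear predictor could in principle lower the training loss by memorizing the data. The bound on $K$ rules this out when $D\gg K$.

\begin{proposition}\label{pr:gen}
Consider least squares with independent examples, where those of user $n$ have an arbitrary law $\mathcal P_n$. Let $\mathcal R(h)=\sum_n\frac{|\mathcal D_n|}{D}\E_{\mathcal P_n}\phi(h(x),y)$, and let $\hat h$ be the output of Theorem~\ref{th:main} clipped to $[-1,1]$. For every $\theta\in(0,1]$,
\begin{equation}
\E\,\mathcal R(\hat h)\le(1+\theta)\Big(\min_{\norm w\le\rho}\mathcal R(w)+\epsilon+2\delta+\frac{2K}{\theta D}\Big).
\end{equation}
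\end{proposition}
\begin{IEEEproof}
Given the shared randomness, $\hat h$ lies in a fixed set of at most $2^K$ predictors with losses in $[0,2]$. For $t\in[0,1]$ we have $e^{-\theta t}\le1-\theta(1-\theta/2)t$. Hence each fixed $h$ in this set satisfies
\[
\E\exp\Big(\frac{\theta D}2\big[(1-\theta/2)\mathcal R(h)-F(h)\big]\Big)\le1 .
\]
Summing over the set and using Jensen's inequality gives $(1-\theta/2)\E\mathcal R(\hat h)\le\E F(\hat h)+2K/(\theta D)$. Clipping does not increase the loss, so $\E F(\hat h)\le\E F^*+\epsilon+2\delta$. Finally, $\E F^*\le\min_{\norm w\le\rho}\mathcal R(w)$ and $(1-\theta/2)^{-1}\le1+\theta$.
\end{IEEEproof}

\section{Convergence Time Minimization}
\subsection{Problem Formulation}
Fix $N,d,\rho,\epsilon,\delta$, the rates $R_n$, the latency $l^{\mathrm c}$ and a number $D\ge2Nd$. We minimize \eqref{time} over all protocols, with no restriction on the encoders, the local computation or the form of the predictor:
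\begin{equation}\label{problem}
\begin{aligned}
l^*=\inf\quad& r\,l^{\mathrm c}+\sum_{n=1}^Nb_n/R_n\\
\text{s.t.}\quad&\mathrm C_1:\ \text{the protocol has budget }(r,b_1,\dots,b_N),\\
&\mathrm C_2:\ \Pr[F(h)\le F^*+\epsilon]\ge1-\delta\ \text{ on every least-squares instance with at most $D$ examples.}
\end{aligned}
\end{equation}

\subsection{Proposed Solution}\label{sec:sol}
\begin{theorem}\label{th:time}
Let $\epsilon\le1/32$ and $d_\epsilon\ge320$. Every feasible protocol has $b_n\ge d_\epsilon/320$ for every $n$, and
\begin{equation}
l^{\mathrm c}+\frac{d_\epsilon}{320}\sum_{n=1}^N\frac1{R_n}\;\le\;l^*\;\le\;O\Big(\Lambda^5\,l^{\mathrm c}+N\Lambda^8\,d_\epsilon\sum_{n=1}^N\frac1{R_n}\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{th:main} with $\mu=1$. For the lower bound, fix $n$ and let $k=\min\{d,\lfloor\rho^2/(32\epsilon)\rfloor\}\ge d_\epsilon/64$. Give user $n$ exactly $N$ copies of each example $(e_j,y_j)$, $j\le k$. Here $e_j$ are the standard basis vectors, and $y_j=\pm\sqrt{32\epsilon}$ with independent uniform signs. Give every other user the single example $(0,0)$. There are at most $2Nk$ examples, and $F^*=0$.

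Every $j$ with $h(e_j)y_j\le0$ contributes at least $8\epsilon/k$ to $F(h)$. A successful predictor therefore recovers all but $k/8$ of the signs. By Hoeffding's inequality, a fixed predictor does so with probability at most $e^{-9k/32}$. Once the randomness of the protocol is fixed, there are at most $2^{b_n}$ possible outputs. Thus $2^{b_n}e^{-9k/32}\ge1/2$, and $b_n\ge0.4k-1\ge d_\epsilon/320$. In particular, $r\ge1$.
\end{IEEEproof}

For fixed $N$, one protocol is thus nearly optimal in rounds and in bits simultaneously. It does not use the rates or the latency, so it is nearly optimal for all their values. The same holds for the transmit energy $P_nb_n/R_n$ of each user.

The saving is paid for by local computation. Each user computes $S_n^{-1/2}$ once, which takes $O(|\mathcal D_n|d^2)$ operations and one eigendecomposition of order $d$. After that, a round takes $O(N\Lambda)$ passes over the local data and $O(\Lambda)$ matrix--vector products of order $d$. The free downlink is not exploited: the server only forwards vectors and their sums, and its total broadcast obeys the bound on $b_n$ in Theorem~\ref{th:main}.

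\section{Comparison with Baseline Schemes}
We compare with all protocols that output a single linear model. This class contains quantized federated averaging with any bit allocation, as well as accelerated, variance-reduced and Newton-type methods.

\begin{theorem}\label{th:linear}
There is a universal constant $C$ such that the following holds. Let $N=2$, $r\ge1$, $d\ge2$ with $d\ge Cr^2\ln d$, $\rho=d^2$ and $\epsilon=1/16$. Suppose that a protocol with budget $(r,b_1,b_2)$ outputs a linear model, of any norm, and achieves \eqref{goal} with probability at least $3/4$ on every least-squares instance with at most $2d$ examples. Then
\begin{equation}
b_1+b_2\ge\frac{d^2}{Cr^5\ln d}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

On these instances, Theorem~\ref{th:main} uses $O(\ln^5d)$ rounds and $O(d\ln^8d)$ bits. With that many rounds, a linear output needs $d^{2-o(1)}$ bits. With that many bits, it needs $d^{1/5-o(1)}$ rounds.

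The gap persists in units of time. Let both links have rate $R$, and let $l^{\mathrm c}=d/R$, so that the latency of a round equals the time to upload one bit per coordinate. Distinguishing $r\ge d^{1/6}$ from $r<d^{1/6}$ shows that a linear output takes time $\Omega(l^{\mathrm c}d^{1/6}/\ln d)$. The gated predictor takes time $O(l^{\mathrm c}\ln^8d)$. We do not claim that the exponent of $r$ in Theorem~\ref{th:linear} is sharp.

\section{Conclusions}
For federated least squares with a fixed number of users, the trade-off between payload and rounds is polynomial when the output must be one linear model. It vanishes, up to logarithms, when a gated mixture is allowed. The gate turns arbitrarily heterogeneous data into $N$ problems, each of which one user can precondition.

The results concern losses of a linear prediction on fixed features, and they do not cover the training of hidden layers. The logarithmic factors are large, and we make no claim about performance at practical sizes. The factor $N$ between the bounds of Theorem~\ref{th:time} remains open.

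\section*{Appendix A\\Proof of Lemma~\ref{le:scores}}
We use the following form of the Johnson--Lindenstrauss lemma \cite{achlioptas}. If $\Pi$ has $\omega$ rows and independent uniform entries $\pm1/\sqrt\omega$, then for every fixed $v$ and $\theta\in(0,1)$,
\begin{equation}\label{JL}
\Pr\big[\,\big|\norm{\Pi v}^2-\norm v^2\big|>\theta\norm v^2\big]\le2e^{-\omega\theta^2/12}.
\end{equation}
Let $H_n$ be matrix block $n$ of $H$, and let $E_n=e^{\pm H_n/2}$, with the sign of the required scores. Then
\begin{equation}\label{exact}
\ip{e^{\pm H}}{A_{i,n}}=\frac1D\norm{E_nS_n^{-1/2}x_i}^2+e^{\pm|\beta(x_i)|},\qquad
\Tr e^{\pm H}=\sum_{n=1}^N\Big(\norm{E_n}_F^2+\sum_{i\in\mathcal D_n}e^{\pm|\beta(x_i)|}\Big).
\end{equation}

\emph{One product.} Suppose that user $n$ holds a vector $\xi$. We have
\[
H_n\xi=c\lambda S_n^{-1}\xi+S_n^{-1/2}C_n(\beta)S_n^{-1/2}\xi .
\]
In one round, user $n$ uploads a quantized version $u$ of $S_n^{-1/2}\xi$. In the next, each user $n'$ uploads a quantized version of $\frac1D\sum_{i\in\mathcal D_{n'}}\beta_n(x_i)x_i\ip{x_i}{u}$. The server broadcasts the sum, and user $n$ completes the product.

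The scalar blocks of $H\preceq aI$ give $\beta_n(x_i)\le a$, so $C_n(\beta)\preceq aI$. If every quantization has Euclidean error at most $\zeta$, the product therefore has error at most $\zeta'=(a+N)\zeta/\sqrt\lambda$.

\emph{The exponential.} For $g\in\{\pm1\}^d$, user $n$ approximates $E_ng$ by $\sum_{k=0}^{k_0}t_k$, where $t_0=g$ and $t_k=\pm H_nt_{k-1}/(2k)$. For $k_0\ge3a$, the truncation error is at most $\sqrt d\,2^{-k_0}$. The error $\eta_k$ in $t_k$ satisfies $\eta_k\le\frac a{2k}\eta_{k-1}+\zeta'$, and hence
\[
\eta_k\le\zeta'\sum_{j\ge0}\frac{(a/2)^j}{j!}=\zeta'e^{a/2}.
\]
Recall that $N$, $d$ and $1/\lambda$ are at most $e^a$. So we can choose $k_0=O(a)$ and $\zeta=e^{-O(a)}$ such that user $n$ obtains $E_ng$, and uploads $S_n^{-1/2}E_ng$, each with error at most $e^{-a}/100$. All transmitted vectors have norm $e^{O(a)}$, so $O(a)$ bits per coordinate suffice.

\emph{The scores.} Draw fresh independent uniform sign vectors $g_1,\dots,g_\omega$, with $\omega=O(\Lambda_0)$. Run the computation above in parallel for all $n$ and all $g_k$, and let $v_{n,k}$ be the uploaded approximation of $S_n^{-1/2}E_ng_k$.

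User $n$ estimates $\norm{E_n}_F^2$ by $\frac1\omega\sum_k\norm{E_ng_k}^2$, using its approximate vectors. It adds $\sum_{i\in\mathcal D_n}e^{\pm|\beta(x_i)|}$ and uploads the result with relative error at most $1/100$, which takes $O(a)$ bits. With $\tau$ the sum of these reports, define
\[
p_n(x)=\frac1\tau\Big(\frac1{\omega D}\sum_{k=1}^\omega\ip{v_{n,k}}{x}^2+e^{\pm|\beta(x)|}\Big).
\]
Apply \eqref{JL} with $\theta=1/10$ to the $ND$ vectors $E_nS_n^{-1/2}x_i$ and to the $Nd$ columns of the matrices $E_n$. For a suitable $\omega=O(\Lambda_0)$, all these estimates hold except with probability $e^{-C_0\Lambda_0}$.

Since $S_n\preceq2I$, we have $\norm{E_nS_n^{-1/2}x}\ge e^{-a}\norm x$, and also $\norm{E_n}_F\ge e^{-a}$. The numerical errors therefore change each root-mean-square estimate by at most $1\%$ of its target. So the numerator of $p_n(x_i)$ and the denominator $\tau$ are within factors in $[0.8,1.2]$ of the two quantities in \eqref{exact}. This gives \eqref{scores}. There are $O(k_0)$ rounds, and in each a user uploads at most $N\omega$ vectors. The scores are described by $\tau$ and the $N\omega$ vectors $v_{n,k}$. \hfill$\blacksquare$

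\section*{Appendix B\\Proof of Theorem~\ref{th:gate}}
We use the Golden--Thompson inequality, $\Tr e^{X+Y}\le\Tr(e^Xe^Y)$ for symmetric $X,Y$. We also use
\begin{equation}\label{expbounds}
e^{X}\preceq I+2X,\qquad e^{-X}\preceq I-X/2\qquad\text{for }0\preceq X\preceq I .
\end{equation}
In the next two lemmas, all scores computed so far are assumed to satisfy \eqref{scores}.

\begin{lemma}\label{le:phase}
In phase $j$, let $Z=e^{-L_{j-1}}/\Tr e^{-L_{j-1}}$. Then $M(\beta)\preceq\Gamma I$ throughout the phase, and $\ip{Z}{A_0+M(\beta^j)}\ge1/4$.
\end{lemma}
\begin{IEEEproof}
Write $M=M(\beta)$ and $V=\ip ZM$. Initially $M\preceq I$, because $C_n(\beta)\preceq\lambda I\preceq S_n$ and $|\beta(x)|=\lambda$.

The exact sum in Step 3a lies in $[V/2,2V]$. If the test ends the loop, then $V\ge3/8$. Otherwise $V<5/2$, and the following update multiplies $V$ by at most $1+1/\Gamma$. Hence $V\le3$ at all times.

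Consider one update, and let $Y=e^M/\Tr e^M$. We say that the pair $(i,n)$ \emph{grows} if $\beta_n(x_i)$ is increased. By \eqref{scores},
\begin{align}
(i,n)\text{ grows}\ &\Longrightarrow\ \ip{Y}{A_{i,n}}\le64\ip{Z}{A_{i,n}},\label{grow}\\
(i,n)\text{ does not grow}\ &\Longrightarrow\ \ip{Z}{A_{i,n}}\le\tfrac14\ip{Y}{A_{i,n}}.\label{nogrow}
\end{align}

We prove $M\preceq\Gamma I$ by induction. If it holds before an update, the increment $\Delta$ of $M$ satisfies $0\preceq\Delta\preceq M/\Gamma\preceq I$. By the Golden--Thompson inequality, \eqref{expbounds} and \eqref{grow},
\[
\ln\Tr e^{M+\Delta}-\ln\Tr e^M\le2\ip Y\Delta\le128\ip Z\Delta .
\]
The terms $\ip Z\Delta$ are the increments of $V$, so they sum to at most $3$. After the update, the largest eigenvalue of $M$ is therefore at most $\ln\Tr e^M\le\ln\nu+1+384=\Gamma$.

The second claim is clear if the test ends the loop, or if $\ip Z{A_0}\ge1/4$. Suppose that neither happens, so that all $T$ updates are made. Put $z_i=\ip{Z}{A_{i,o(i)}}$ and $z=\sum_iz_i$. By \eqref{witness}, $3/4<z\le1$.

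In any one update, \eqref{nogrow} and \eqref{witness} show that the indices $i$ for which $(i,o(i))$ does not grow have total weight $\sum z_i\le\frac14\Tr Y=\frac14$. The remaining indices thus have weight at least $1/2$. If $k_i$ is the number of updates in which $(i,o(i))$ grows, then $\sum_iz_ik_i\ge T/2$. By Jensen's inequality, at the end of the phase,
\[
V\ge\frac\lambda N\sum_iz_i\Big(1+\frac1\Gamma\Big)^{k_i}\ge\frac{z\lambda}N\Big(1+\frac1\Gamma\Big)^{T/2}\ge\frac{3\lambda}{4N}\,2^{T/(2\Gamma)}\ge6 .
\]
This contradicts $V\le3$.
\end{IEEEproof}

\begin{lemma}\label{le:outer}
We have $M(\bar\beta)\preceq\Gamma I$ and $A_0+M(\bar\beta)\succeq I/16$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from Lemma~\ref{le:phase} by averaging. For the second, let $X_j=L_j-L_{j-1}=(A_0+M(\beta^j))/(2\Gamma)$. Lemma~\ref{le:phase} gives $0\preceq X_j\preceq I$ and $\ip Z{X_j}\ge1/(8\Gamma)$, where $Z$ is the matrix of phase $j$. By the Golden--Thompson inequality and \eqref{expbounds},
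\[
\Tr e^{-L_j}\le\Big(1-\frac1{16\Gamma}\Big)\Tr e^{-L_{j-1}} .
\]
Since $L_0=0$, the smallest eigenvalue of $L_J$ is at least $J/(16\Gamma)-\ln\nu\ge J/(32\Gamma)$. Finally, $A_0+M(\bar\beta)=2\Gamma L_J/J$.
\end{IEEEproof}

Reading Lemma~\ref{le:outer} block by block gives
\[
\tfrac1{16}\le|\bar\beta(x_i)|\le\Gamma,\qquad C_n(\bar\beta)\preceq\Gamma S_n,\qquad\lambda I+C_n(\bar\beta)\succeq S_n/16 .
\]
The first relation implies $C_n(\bar\beta)/\Gamma\preceq C_n(\alpha)\preceq16\,C_n(\bar\beta)$. Together with the other two and $\lambda I\preceq S_n$, this yields \eqref{twosided}.

It remains to count the cost. We have $\Gamma=O(\Lambda_0)$ and $T,J=O(\Lambda_0^2)$. As long as no call to Lemma~\ref{le:scores} has failed, its hypothesis holds in Step 3b with $a=\max\{\Gamma,\Lambda_0\}$, and in Step 1 with $a=\max\{J,\Lambda_0\}$. There are at most $J(T+1)=O(\Lambda_0^4)$ calls, each with fresh randomness. For a large constant $C_0$, they all succeed with probability at least $1-\delta$.

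One phase takes $O(J+T\Lambda_0)=O(\Lambda_0^3)$ rounds and $O(Nd\Lambda_0(J^2+T\Lambda_0^2))=O(Nd\Lambda_0^5)$ bits per user. Its scores are described by $O(Nd\Lambda_0(J+T\Lambda_0))=O(Nd\Lambda_0^4)$ bits. Multiplying by $J$ gives the stated bounds. They also hold when a call fails, because the message formats are fixed. \hfill$\blacksquare$

\section*{Appendix C\\Proof of Theorem~\ref{th:main}}
We first reach accuracy $\epsilon/2$ in the original dimension, with failure probability $\delta/2$. We then reduce the dimension.

\emph{Training the experts.} Take $\lambda=\epsilon/(2N\rho^2)$ and run Algorithm 1 with failure probability $\delta/2$, so that $\Lambda_0=O(\Lambda)$. Suppose that \eqref{twosided} holds. By Assumption~\ref{as:loss}, $G_n$ is $1$-smooth and $\mu$-strongly convex in the norm defined by $\lambda I+C_n(\alpha)$. Therefore $f_n(u)=G_n(S_n^{-1/2}u)$ is $L'$-smooth and $\mu'$-strongly convex in the Euclidean norm, with
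\[
L'=17\Gamma,\qquad\mu'=\frac{\mu}{16\Gamma}.
\]
Moreover, $f_n\ge0$ and $f_n(0)\le1$.

We use the following consequence of \cite[Proposition 4]{schmidt}. Run Nesterov's method for an $L'$-smooth, $\mu'$-strongly convex function $f$, with step $1/L'$ and constant momentum $(1-\sqrt{\mu'/L'})/(1+\sqrt{\mu'/L'})$. If every gradient has an error of norm at most $\zeta'$, then
\begin{equation}\label{agd}
f(u_k)-\min f\le4\big(1-\sqrt{\mu'/L'}\big)^k\big(f(u_0)-\min f\big)+\frac{4k^2\zeta'^2}{\mu'} .
\end{equation}
User $n$ runs this method on $f_n$ from $u_0=0$. To obtain a gradient at $u$, it uploads a quantized version $w$ of $S_n^{-1/2}u$. Each user $n'$ then uploads a quantized version of
\[
\frac1D\sum_{i\in\mathcal D_{n'}}\alpha_n(x_i)\,\phi'(\ip w{x_i},y_i)\,x_i,
\]
where $\phi'$ is the derivative in the first argument. User $n$ adds the gradient of the regularizer to the sum and multiplies by $S_n^{-1/2}$. The data term of $G_n$ is $1$-smooth in the Euclidean norm, so quantization errors of norm at most $\zeta$ give $\zeta'\le(N+1)\zeta/\sqrt\lambda$.

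By \eqref{agd}, $O(\Lambda^2/\sqrt\mu)$ iterations with $\zeta=e^{-O(\Lambda)}$ give an error of at most $\epsilon/(8N)$. The same bound keeps $f_n(u_k)=O(1)$ at every iteration. Since $G_n(w)\ge\lambda\norm w^2/2$, all uploaded vectors have norm $O(\lambda^{-1/2})$, and $O(\Lambda)$ bits per coordinate suffice. User $n$ finally uploads its solution at the same precision, which gives an expert $w_n$ with $G_n(w_n)\le\min G_n+\epsilon/(4N)$.

The $N$ experts are trained in parallel. This takes $O(\Lambda^2/\sqrt\mu)$ rounds and $O(Nd\Lambda^3/\sqrt\mu)$ bits per user.

\emph{The loss of the mixture.} Let $w^*$ attain $F^*$, and let $h$ be given by \eqref{moe}. Since $\phi$ is convex and $\sum_n\alpha_n(x)=1$,
\begin{equation}
F(h)\le\sum_{n=1}^NG_n(w_n)\le\sum_{n=1}^NG_n(w^*)+\frac\epsilon4=F^*+\frac{N\lambda}2\norm{w^*}^2+\frac\epsilon4\le F^*+\frac\epsilon2 .
\end{equation}

\emph{Reducing the dimension.} Let $\theta=\sqrt\epsilon/(4\rho)$, and let $\omega=O(\Lambda\rho^2/\epsilon)$ be chosen below. If $\omega\ge d$, we use the protocol above. Otherwise, draw a shared matrix $\Pi$ as in \eqref{JL}, and run the protocol on the features $\Pi x_i/2$ with radius $3\rho$.

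Let $v$ be a unit vector with $w^*=\norm{w^*}v$. We choose $\omega$ so that, with probability at least $1-\delta/2$, the squared norms of $v$, of all $x_i$ and of all $x_i\pm v$ are preserved within factors $1\pm\theta$. Then $\norm{\Pi x_i/2}\le1$ and $|\ip{\Pi v}{\Pi x_i}-\ip v{x_i}|\le\theta$. Define $w'=\Pi w^*/\norm{\Pi v}^2$. We have $\norm{2w'}\le3\rho$, and the errors
\[
\eta_i=\ip{w'}{\Pi x_i}-\ip{w^*}{x_i}
\]
satisfy $|\eta_i|\le4\theta\rho=\sqrt\epsilon$.

Because $w^*$ minimizes $F$ on a Euclidean ball, $\nabla F(w^*)$ is a multiple of $v$. Also, $\ip{w'}{\Pi v}=\ip{w^*}{v}$. Hence the first-order term vanishes:
\[
\frac1D\sum_i\phi'(\ip{w^*}{x_i},y_i)\,\eta_i=\ip{w'}{\Pi\nabla F(w^*)}-\ip{w^*}{\nabla F(w^*)}=0 .
\]
By smoothness, the model $2w'$ has loss at most $F^*+\epsilon/2$ on the new features. The output of the protocol therefore satisfies \eqref{goal}.

In both cases, the working dimension is $\min\{d,\omega\}=O(\Lambda d_\epsilon)$. Substituting it into Theorem~\ref{th:gate} and into the cost of the experts gives the bounds on $r$, $b_n$ and $K$. \hfill$\blacksquare$

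\section*{Appendix D\\Proof of Theorem~\ref{th:linear}}
In this appendix, $\mathsf I$ denotes mutual information and $\mathsf h$ differential entropy, both in nats. Let $\mathsf h_0=\frac k2\ln(2\pi e)$ be the entropy of a standard Gaussian vector in $\R^k$. The next lemma bounds what partial knowledge of a matrix reveals about its product with a poorly known vector.

\begin{lemma}\label{le:info}
Let $B$ be a $k\times k$ matrix of independent standard Gaussians, and let $u$ be uniform on the unit sphere of $\R^k$. Suppose that $B$ and $u$ are conditionally independent given $\Omega$, that $\mathsf I(B;\Omega)\le b$, and that $\mathsf I(u;\Omega)<\infty$. For every even $m$ with $2\le m\le k/4$,
\begin{equation}
\mathsf h_0-\mathsf h(Bu\mid u,\Omega)\le\Big(1+\frac{4m}k\Big)\mathsf I(u;\Omega)+m\ln k+\frac bm+\sqrt{\frac{kb}m}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given $\Omega$, draw $m$ independent copies $u^1,\dots,u^m$ of $u$, independently of $B$. They are almost surely linearly independent. Let $U$ be the matrix with these columns, and let $Q$ be its Gram--Schmidt orthonormalization. Let $\ell_j$ be the distance of $u^j$ from the span of the earlier columns. Subadditivity of entropy and a linear change of variables give
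\begin{equation}\label{sub}
m\,\mathsf h(Bu\mid u,\Omega)\ge\mathsf h(BU\mid U,\Omega)=\mathsf h(BQ\mid U,\Omega)+k\sum_{j=1}^m\E\ln\ell_j .
\end{equation}
We bound both terms with the Donsker--Varadhan inequality, $\E_Pf\le\mathrm{KL}(P\Vert P_0)+\ln\E_{P_0}e^f$.

Given $(U,\Omega)$, the law of $B$ is its law given $\Omega$. By data processing, the conditional law of $BQ$ has average divergence at most $b$ from the standard Gaussian law on $\R^{km}$. A chi-square variable $\chi$ with $km$ degrees of freedom satisfies $\ln\E e^{t(km-\chi)}\le t^2km$ for $t>0$. Optimizing over $t$ gives $\E\norm{BQ}_F^2\ge km-2\sqrt{kmb}$. Therefore
\begin{equation}\label{first}
\mathsf h(BQ\mid U,\Omega)\ge\frac{km}2\ln(2\pi)+\frac12\E\norm{BQ}_F^2-b\ge m\mathsf h_0-\sqrt{kmb}-b .
\end{equation}

Next, let $\ell$ be the distance of a uniform unit vector from a fixed subspace of dimension $m$. Then $\ell^2$ has the beta law with parameters $(k-m)/2$ and $m/2$. With $\mathrm B$ the beta function,
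\[
\E\,\ell^{-(k-2m)}=\frac{\mathrm B(m/2,m/2)}{\mathrm B((k-m)/2,m/2)}\le k^{m/2}.
\]
The same bound holds for subspaces of smaller dimension. Given $\Omega$ and the earlier columns, the law of $u^j$ has average divergence $\mathsf I(u;\Omega)$ from the uniform law. Hence
\begin{equation}\label{second}
-(k-2m)\,\E\ln\ell_j\le\mathsf I(u;\Omega)+\frac m2\ln k .
\end{equation}
Insert \eqref{first} and \eqref{second} into \eqref{sub}, and use $k/(k-2m)\le1+4m/k\le2$.
\end{IEEEproof}

\emph{The instance.} Let $s=r+1$, $k=\lfloor(d-1)/s\rfloor$ and $\gamma=1/(100d)$. For large $C$, we have $d\ge10^6$ and $k\ge d/(4r)\ge(C/4)\,r\ln d$. Let $B_1,\dots,B_s$ be independent $k\times k$ standard Gaussian matrices, and let $\bar B_j=B_j/\sqrt k$. User 1 knows the matrices with odd index, and user 2 those with even index.

Write a model as $w=(t,w_1,\dots,w_s)\in\R\times(\R^k)^s$, ignoring unused coordinates, and put $w_0=te_1$. Each coordinate of $(w_j-\bar B_jw_{j-1})/2$ is a linear form in $w$. Its coefficient vector, with label $0$, is an example of the user who knows $B_j$. If this vector has norm above $1$, the user replaces it by $0$. User 1 also holds $sk$ examples with prediction $\gamma t$ and label $1$. There are $2sk\le2d$ examples. If none is replaced,
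\begin{equation}\label{hardF}
F(w)=\frac{(\gamma t-1)^2}4+\frac1{16sk}\sum_{j=1}^s\norm{w_j-\bar B_jw_{j-1}}^2 .
\end{equation}

Let $v_0=e_1$, $v_j=\bar B_jv_{j-1}$ and $u_j=v_j/\norm{v_j}$. For large $C$, each of the following events has probability at least $0.99$:
\begin{enumerate}
\item No example is replaced. Indeed, a row of $\bar B_j$ has squared norm above $3$ with probability at most $e^{-0.45k}$.
\item $\sum_{j=0}^s\norm{v_j}^2\le100d$. This is Markov's inequality, since $\E\norm{v_j}^2=1$.
\item $\sum_{j=1}^s\norm{\bar B_s\cdots\bar B_{j+1}}_F^2\le100sk$. Each term has mean $k$.
\item $\norm{v_s}\ge1/2$. This is Chebyshev's inequality, since $\norm{v_s}^2$ has mean $1$ and variance $(1+2/k)^s-1\le4s/k$.
\end{enumerate}
Suppose that all four hold. The model $(1,v_1,\dots,v_s)/\gamma$ has zero loss and norm at most $1000d^{3/2}\le\rho$, so $F^*=0$. By \eqref{hardF}, a successful output has $t\ge50d$ and $\sum_j\norm{w_j-\bar B_jw_{j-1}}^2\le sk$. Unrolling the recursion and applying the Cauchy--Schwarz inequality gives
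\[
\norm{w_s-tv_s}\le10sk\le10d,\qquad\norm{tv_s}\ge25d .
\]
Thus $\ip{w_s/\norm{w_s}}{u_s}\ge1/2$.

By averaging, we can fix the randomness of the protocol so that this inequality holds with probability at least $1/2$ over the matrices. Let $\mathcal T_j$ be the transcript of the first $j$ rounds. The vector $u_s$ is uniform on the sphere, and a fixed cap $\{u:\ip{\hat u}{u}\ge1/2\}$ has measure at most $e^{-k/8}$. By data processing,
\begin{equation}\label{fano}
\mathsf I(u_s;\mathcal T_r)\ge k/16-\ln2 .
\end{equation}

\emph{The information after each round.} Let $b=b_1+b_2$ and $z_j=B_ju_{j-1}$. Each $z_j$ is a standard Gaussian vector with direction $u_j$. Define
\[
\mathcal F_j=(\mathcal T_j,z_1,\dots,z_j),\qquad\iota_j=\mathsf I(z_{j+1};\mathcal F_j),\qquad\iota_0=0 .
\]
The variables in $\mathcal F_j$ can be revealed one at a time, so that each is a function of one user's matrices and the earlier variables. Such a step preserves the conditional independence of the two users' matrices.

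Fix $1\le j\le r$. Let $\Omega$ consist of $\mathcal F_{j-1}$ and the round-$j$ message of the user who knows $B_{j+1}$. Given $\mathcal F_{j-1}$, the vector $z_j$ is a function of the other user's matrices. Consequently:
\begin{itemize}
\item $B_{j+1}$ and $u_j$ are conditionally independent given $\Omega$.
\item $\mathsf I(u_j;\Omega)=\mathsf I(u_j;\mathcal F_{j-1})\le\iota_{j-1}$.
\item $\mathsf h(z_{j+1}\mid\mathcal F_j)=\mathsf h(B_{j+1}u_j\mid u_j,\Omega)$, since the other user's message and $z_j$ are jointly independent of $B_{j+1}$ given $\Omega$.
\end{itemize}
Moreover, $\mathsf I(B_{j+1};\Omega)\le b$, because $z_1,\dots,z_{j-1}$ are independent of $B_{j+1}$ and the transcript takes at most $2^b$ values. Lemma~\ref{le:info} gives
\begin{equation}\label{rec}
\iota_j\le\Big(1+\frac{4m}k\Big)\iota_{j-1}+m\ln k+\frac bm+\sqrt{\frac{kb}m}.
\end{equation}

Let $m$ be the largest even integer not exceeding $k/(400r\ln k)$. For large $C$, we have $m\ge2$. Suppose that $b\le km/(400r)^2$. Then each of the last three terms in \eqref{rec} is at most $k/(400r)$, and $(1+4m/k)^r\le e$. It follows that
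\[
\mathsf I(u_s;\mathcal T_r)\le\iota_r\le\frac{3ek}{400}<\frac k{16}-\ln2,
\]
which contradicts \eqref{fano}. Hence $b>km/(400r)^2=\Omega\big(d^2/(r^5\ln d)\big)$. \hfill$\blacksquare$

\end{document}
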